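# Identification and Learning of Linear Models under Arbitrary Post-treatment Selection without Complete Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression under self-selection seeks to learn a linear model for $k$ outcomes when the outcomes themselves decide which of them are recorded. Existing algorithms require a known selection rule, and existing identification results for unknown rules rely on fully observed units. We show that neither is needed. Treating covariates as interventions that precede selection, we prove that a linear structural model with linearly independent covariate effects is identified under an arbitrary unknown rule and arbitrary unknown independent noise of finite variance. It suffices that the outcomes in each equation are sometimes recorded together. For Gaussian covariates and noise, we give an estimator based on a convex program. Its sample size is linear in the covariate dimension, and it runs in polynomial time for every fixed lower bound $\gamma$ on the signal strength. Finally, we show that a fully polynomial guarantee is impossible. For well-conditioned models with selection probability $\alpha$, the optimal exponent of $1/\alpha$ is $\Theta(\log(1/\gamma))$ as $\gamma\to0$.

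## 1 Introduction

Many datasets record an outcome only because of the value that it, or a competing outcome, has taken. A worker's wage is seen only in the occupation she chose (Roy, 1951), and an applicant reports only the test scores that help him. Cherapanamjeri et al. (2023) gave the first efficient algorithms for linear regression under such *self-selection*. Their work and its successors (Gaitonde & Mossel, 2024; Kalavasis et al., 2026; Zhou, 2026) take the selection rule to be known.

For a single truncated outcome, the corresponding assumption has been relaxed (Lee et al., 2024; Kouridakis et al., 2026). With several outcomes, however, the rule can depend on values that are never seen together. To our knowledge, even identifiability under an arbitrary rule has remained open.

The difficulty appears with two outcomes. Let $y_1=x_1+\varepsilon_1$ and $y_2=\sqrt2x_2+\varepsilon_2$ with standard Gaussian noise, and reveal $y_1$ with probability $\frac12\exp(-(y_2-\sqrt2y_1)^2/2)$. Given $x$, the records of $y_1$ have density proportional to
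$$\exp\big(-\tfrac12(y_1-x_1)^2-\tfrac12(y_1-x_2)^2\big).$$
They cannot tell whether $y_1$ depends on $x_1$ or on $x_2$. The answer has to come from records of the other outcome, taken on other units.

Our starting point is the analysis of *post-treatment selection* in causal discovery by Luo et al. (2025). They represent interventions by exogenous variables and observe that selection reacts to an intervention only through its target. The resulting invariance is symmetric among jointly selected variables. In regression, each equation has a hidden covariate direction that intervenes on it alone. We turn the invariance for each direction into a variance inequality between two candidate models. Taken over all equations and in both directions, these inequalities force the models to coincide.

**Contributions.** First, we prove identification with no restriction on the selection rule, no parametric form for the noise, and no complete cases (Theorem 1). Units may be lost entirely, and outcomes may affect one another through an unknown graph. Second, for Gaussian models we give a finite-sample algorithm that never estimates the rule (Theorem 2). Third, we prove a lower bound that matches its exponent for well-conditioned models (Theorem 3).

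## 2 Preliminaries and motivation

We first define the model (§2.1) and then explain why existing methods do not cover it (§2.2). Proofs are in Appendix A, and related work is in Appendix B.

### 2.1 Linear models with post-treatment selection

**Definition 1 (Selected linear model).** A unit has covariates $x\in\mathbb R^d$ and outcomes $y\in\mathbb R^k$ with
$$Ly=b+Wx+\varepsilon .$$
The matrix $L$ is invertible with nonzero diagonal. The coordinates of $\varepsilon$ are independent of each other and of $x$, with mean zero and variance one. Noise scales are absorbed into $L$.

A set $R\subseteq[k]$ is then drawn from an arbitrary measurable kernel that depends only on $y$. If $R=\varnothing$, the unit is lost. Otherwise we obtain the *record* $(x,R,y_R)$.

Let $w_j$ be row $j$ of $W$. The *family* $F_j$ is the support of row $j$ of $L$, and $S_j$ is the event $\{F_j\subseteq R\}$.

**Definition 2 (Regular model).** A model is *regular* if $W$ has rank $k$ and $P(S_j)>0$ for every $j$.

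The goal is to recover the law of $y$ given $x$ before selection. Self-selection with an observed index is the case where $L$ is diagonal and $|R|=1$. There, $P(S_j)>0$ says only that outcome $j$ is sometimes seen.

### 2.2 Limitations of existing approaches

The known-index algorithm of Cherapanamjeri et al. (2023) imputes the hidden outcomes. It needs an oracle for the rule, convex slices of the selection regions, and Gaussian noise of known variance.

Methods for unknown truncation first learn the survival set from points that lie in it. When $|R|=1$ and $k\ge2$, no such point of $\mathbb R^k$ is ever seen. Methods for nonignorable missingness use the fact that selection preserves $p(x\mid y)$. That conditional is available only from complete cases, and selection does distort $p(x\mid y_j)$.

## 3 New formulation: covariates as interventions

We identify the hidden interventions (§3.1), characterize what selection leaves unchanged (§3.2), and deduce identification (§3.3).

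### 3.1 Modeling the interventions

Let $V=(v_1,\dots,v_k)$ be any matrix with $WV=I$. Moving $x$ along $v_j$ shifts equation $j$ and no other. Selection cannot distinguish this shift from a change in $\varepsilon_j$.

To express this, let $\Lambda$ be the $\sigma$-finite measure on units obtained by giving $x$ Lebesgue measure. If $x$ has a known positive density, dividing by it recovers the image of $\Lambda$ on records, up to a constant factor.

**Lemma 1 (What is invisible to selection?).** For $J\subseteq[k]$, put $x^J=x+\sum_{j\in J}v_j\varepsilon_j$. Then $\Lambda$ is the product of the law of $\varepsilon_J$ and a measure on $(x^J,\varepsilon_{[k]\setminus J},y,R)$.

We write $\tilde x=x+V\varepsilon$, so that $y=L^{-1}(b+W\tilde x)$.

### 3.2 Characterizing the invariance

A selected region may have infinite $\Lambda$-mass, so we localize. Fix an event $S=\{F\subseteq R\}$ of positive probability, with $F\ne\varnothing$. For $\tau>1$ define
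$$P_\tau(t)=\int e^{-|x-t|/\tau}\,\mathbf 1_S\,d\Lambda .$$
This function is positive and bounded. Choose $t_\tau$ with $P_\tau(t_\tau)\ge(1-1/\tau)\sup P_\tau$, and let $Q_\tau$ be the probability measure proportional to $e^{-|x-t_\tau|/\tau}\mathbf 1_S\,\Lambda$. The choice of $t_\tau$ uses only the law of the records.

**Lemma 2 (When does the noise escape selection?).** Let $g$ be the law of $\varepsilon$, and let $g_\tau(de)\propto e^{-|Ve|/\tau}g(de)$. As $\tau\to\infty$:

1. Under $Q_\tau$, the law of $\varepsilon$ is at most $(1+o(1))\,g$.
2. Under $Q_\tau$, the law of $(\tilde x,\varepsilon)$ is at least $(1-o(1))\,\nu_\tau\otimes g_\tau$ for some probability measure $\nu_\tau$.

In words, a broad intervention aimed where selection is most likely leaves the noise almost untouched.

### 3.3 Identification

**Theorem 1 (Identification without complete cases).** Consider two regular models whose covariates have the same density, positive on $\mathbb R^d$. Their coefficients, families, noise laws and selection rules may all differ. If their records have the same law, then they have the same law of $y$ given $x$.

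For diagonal $L$, the theorem identifies every slope, intercept and noise distribution. For acyclic models with non-Gaussian noise, it also identifies the causal graph among the outcomes, since the law of such a model determines its graph (Shimizu et al., 2006).

**Remark 1.** If no unit is lost, the records determine the covariate density, so it need not be known. If both models have Gaussian noise, the density need only be positive on an open set. Indeed, each function $x\mapsto P(R=r,\,y_r\in E\mid x)$ is then real analytic, so proportionality on an open set extends to $\mathbb R^d$.

## 4 Algorithm

We now take $x\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,I_k)$. The learner knows the families and numbers $\alpha\le\frac12$, $\gamma\le1$ and $\Gamma$ such that $P(S_j)\ge\alpha$ and the $k$ singular values of $W$ lie in $[\gamma,\Gamma]$.

Put $z=Wx+\varepsilon$, and let $\ell_j$ be row $j$ of $L^{-1}$, so that $y_j=\beta_{j0}+\ell_j^\top z$. The targets are the intercepts $\beta_{j0}$, the slopes $\beta_j=W^\top\ell_j$ and the noise covariances $\Omega_{ij}=\ell_i^\top\ell_j$. Write
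$$\sigma_j=|\ell_j|,\quad G=W^\top W,\quad N=(I+G)^{-1},\quad A=NW^\top,\quad V=W^\top(WW^\top)^{-1},\quad \theta_j=w_j+v_j .$$

Let $\mathbb E_j$ denote expectation over two independent units conditioned on $S_j$. Put $x^\pm=(x\pm x')/\sqrt2$, and similarly for $y$ and $z$. For a possibly signed weight $\omega(x^+)$, let $\langle f\rangle=\mathbb E_j[\omega f]/\mathbb E_j\omega$. The records determine
$$C_j=\langle x^-x^{-\top}\rangle,\quad c_j=\langle x^-y_{F_j}^{-\top}\rangle,\quad m_j=\langle y^-_{F_j}y_{F_j}^{-\top}\rangle,\quad \Sigma_j=C_j-c_jm_j^{-1}c_j^\top .$$
The unknown rule enters these only through $M_j=\langle z^-z^{-\top}\rangle$.

**Lemma 3 (Which moments survive selection?).** We have $C_j=N+AM_jA^\top$, and the column of $c_j$ for $y_i$ is $AM_j\ell_i$. If $M_j\succ0$, then $\Sigma_j=N+AM_j^\circ A^\top$, where
$$u^\top M_j^\circ u=\min\big\{(u+f)^\top M_j(u+f):\ f\in\operatorname{span}(\ell_i:i\in F_j)\big\}.$$
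In particular, $\Sigma_j\succeq N$ and $\Sigma_j\theta_j=N\theta_j=v_j$.

Thus each family gives an upper bound on $N$ that is tight along $\theta_j$. We recover $G$ by minimizing its determinant subject to these bounds. The $k$ tight directions certify optimality, as in John's (1948) ellipsoid theorem.

The program can be made convex provided selection does not inflate the variance of $x$ by much. Following Lemma 2, we arrange this by shifting the mean of $x$ to a point $t$ where selection is more likely. The shift is simulated by the weight
$$\omega_t(x^+)=\operatorname{clip}_{[-K,K]}\ \sum_{i=0}^{D}\frac{(\sqrt2|t|)^i}{i!}\,\mathrm{He}_i\Big(\frac{t^\top x^+}{|t|}\Big),\qquad \omega_0=1 .$$
Here $\mathrm{He}_i$ are the probabilists' Hermite polynomials, and $D,K$ are fixed in Appendix A.3.

> **Algorithm 1.** Set $\lambda=\gamma^2/2$, $a=\gamma^2/16$ and $h=a\alpha^2/24$. Each round of estimation uses fresh records.
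>
> **Step 1: Find a shift for each $j$.** Start at $t=0$ and repeat the following. Estimate $C_j$ with weight $\omega_t$, and stop if $\hat C_j\preceq(1+3a)I$. Otherwise take a top unit eigenvector $e$, and move to the point $t'\in\{t\pm he\}$ with the larger value of $\frac12\log\hat{\mathbb E}_j\omega_{t'}-\frac a2|t'|^2$.
>
> **Step 2: Reduce the dimension.** Estimate $C_j,c_j,\Sigma_j$ with the final weights. Project the covariates onto the top $k$ eigenvectors of $\sum_j(I-\hat\Sigma_j)^2$.
>
> **Step 3: Combine the families.** Put $\hat Z_j=(\hat\Sigma_j^{-1}-(1-\lambda)I)^{-1}$. Let $\hat Z$ minimize $\Psi(Z)=\log\det(Z^{-1}-\lambda I)$ subject to
> $$\frac{1}{2(1+\Gamma^2)}I\preceq Z\preceq\frac4{5\gamma^2}I,\qquad Z\preceq\hat Z_j\ \text{ for all } j.$$
> Set $\hat N=(\hat Z^{-1}+(1-\lambda)I)^{-1}$.
>
> **Step 4: Read off the model.** Let $\hat\vartheta_j$ be $(\hat C_j-\hat N)^{-1}$ times the column of $\hat c_j$ for $y_j$. Return $\hat\beta_j=(I-\hat N)\hat\vartheta_j$, mapped back to $\mathbb R^d$, and $\hat\Omega_{ij}=\hat\beta_i^\top\hat N\hat\vartheta_j$. Return as $\hat\beta_{j0}$ the average of $y_j-\hat\vartheta_j^\top x$ over records in $S_j$.

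To state the guarantee, define
$$B=\frac{2+\Gamma}{\alpha\gamma},\qquad \rho^2=\frac{\Gamma^2}{1+\Gamma^2},\qquad \chi=\frac{\rho^2}{\gamma^2}\log\frac e{\rho^2}.$$
Then $\frac12\le\chi\le\min\{\gamma^{-2},\,(\Gamma/\gamma)^2\log(2e/\gamma^2)\}$.

**Theorem 2 (Correctness of Algorithm 1).** Let $\delta,\xi\in(0,1)$. For every selection rule, Algorithm 1 uses
$$n=\big(d+\log(1/\xi)\big)\,k^{O(1)}B^{O(\chi)}\,\delta^{-4}$$
records and $\mathrm{poly}(n)$ arithmetic operations. With probability at least $1-\xi$, for all $i,j$,
$$|\hat\beta_j-\beta_j|\le\delta\sigma_j,\qquad |\hat\beta_{j0}-\beta_{j0}|\le\delta\sigma_j,\qquad |\hat\Omega_{ij}-\Omega_{ij}|\le\delta\sigma_i\sigma_j .$$
If $L$ is diagonal, $\delta^{-4}$ improves to $\delta^{-2}$.

**Theorem 3 (Optimality of the exponent).** There are absolute constants $c,\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$ and $\gamma\le1/64$. Consider the models above with $k=d=3$, $L=I$, $b=0$, $\Gamma=4\gamma$ and $|R|=1$. Any estimator that achieves $|\hat\beta_1-\beta_1|\le\gamma$ with probability $2/3$ on all of them needs at least $\alpha^{-c\log(1/\gamma)}$ records.

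On this class, when $\alpha\le\gamma$, Theorem 2 uses $\alpha^{-O(\log(1/\gamma))}$ records. The two exponents therefore agree up to a constant factor.

## 5 Examples

Neither regularity condition can be dropped from Theorem 1, even with Gaussian noise.

### 5.1 A family that is never recorded

Let $H=\begin{pmatrix}1&u\\u&1\end{pmatrix}$ with $|u|<\frac12$, and let $y=Hx+\eta$ with $\eta\sim\mathcal N(0,2H^2-H)$. For $u\ne0$, this is a triangular model with a family $\{1,2\}$. For each $j$, choose $R=\{j\}$ with probability $\frac12\exp(-y^\top H^{-1}y/2)$, and otherwise lose the unit.

Normalize $\Lambda$ on $\{R=\{j\}\}$. By Lemma 1, $y\sim\mathcal N(0,H)$ independently of $\eta$. Since $x=H^{-1}(y-\eta)$, the pair $(x,y_j)$ is centered Gaussian with
$$\operatorname{Cov}(x)=2I,\qquad \operatorname{Cov}(x,y_j)=e_j,\qquad \operatorname{Var}(y_j)=1 .$$
The two patterns have equal mass. Hence the records do not depend on the slope $u$.

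### 5.2 Linearly dependent slopes

Let $d=1$ and $\kappa\in[\frac12,1)$, and let $y_j=x/\sqrt{1+\kappa}+\varepsilon_j$ for $j=1,2$. Choose $R=\{1\}$ with probability
$$\tfrac12\exp\Big(-\frac{\kappa(y_2+y_1/\kappa)^2}{2(1-\kappa)}-\frac{(2-1/\kappa)y_1^2}{2}\Big),$$
choose $R=\{2\}$ symmetrically, and otherwise lose the unit. Integrating out the hidden outcome gives the $\Lambda$-density $\exp(-(x^2+3y_j^2)/2)$, up to a common constant. Hence the records do not depend on $\kappa$.

## 6 Conclusion and limitations

A regular linear model can be recovered under any outcome-dependent selection rule, even if no unit is fully observed. The records of one equation may be ambiguous, but the equations jointly determine each other.

The finite-sample result assumes Gaussian covariates, Gaussian noise and known families, and we prove no rate in the generality of Theorem 1. The exponent is shown to be optimal only for bounded condition number. Algorithms for a known rule remain more general in one respect, since they allow fixed covariates and dependent slopes.

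## A Proofs of main results

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** For fixed $\varepsilon$, the translation $x\mapsto x^J$ preserves Lebesgue measure. Moreover, $Ly=b+Wx^J+\sum_{i\notin J}e_i\varepsilon_i$. So neither $y$ nor the kernel of $R$ involves $\varepsilon_J$. ∎

**Proof of Lemma 2.** Write $q(\tilde x)=P(S\mid y)$, and define
$$U(t)=\int q(\tilde x)e^{-|\tilde x-t|/\tau}d\tilde x,\qquad \bar U=\sup U<\infty,\qquad \kappa_\tau=\mathbb E\,e^{-|V\varepsilon|/\tau}\to1 .$$
Then $P_\tau(t)=\mathbb E\,U(t+V\varepsilon)$. The triangle inequality gives $\kappa_\tau U(t)\le P_\tau(t)\le\bar U$, so $P_\tau(t_\tau)/\bar U\to1$.

Under $Q_\tau$, the density of $\varepsilon$ with respect to $g$ is $U(t_\tau+Ve)/P_\tau(t_\tau)\le1+o(1)$. This proves part 1.

The density of $(\tilde x,\varepsilon)$ with respect to $d\tilde x\otimes g$ is at least
$$e^{-|Ve|/\tau}\,q(\tilde x)\,e^{-|\tilde x-t_\tau|/\tau}/P_\tau(t_\tau).$$
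This is a product density of total mass $\kappa_\tau U(t_\tau)/P_\tau(t_\tau)$. The mass tends to one because
$$U(t_\tau)\ge\mathbb E\big[e^{-|V\varepsilon|/\tau}U(t_\tau+V\varepsilon)\big]\ge P_\tau(t_\tau)-(1-\kappa_\tau)\bar U .\qquad∎$$

**Proof of Lemma 3.** Gaussian conditioning gives $x=Az+\zeta$, where $\zeta\sim\mathcal N(0,N)$ is independent of $z$ and hence of $(z,R)$. For two units, $\zeta^-$ is independent of $(\zeta^+,z,z',R,R')$, and these variables determine the weight. Expanding $x^-=Az^-+\zeta^-$ gives $C_j$ and $c_j$.

The formula for $M_j^\circ$ is the variational formula for a Schur complement. Since $e_j=\sum_{i\in F_j}L_{ji}\ell_i$, we have $M_j^\circ e_j=0$. Finally, $\theta_j=(I+G)v_j$, so $N\theta_j=v_j$ and $A^\top\theta_j=e_j$. ∎

### A.2 Proof of Theorem 1

Mark the second model with primes. The measures $\Lambda$ and $\Lambda'$ have proportional images on records. Fix $j$, and let $S=\{F_j'\subseteq R\}$. On $S$, the residual
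$$r=(L'y-b'-W'x)_j$$
is a function of the record. In the primed model, $r=\varepsilon'_j$. In the unprimed model, $r=\Delta_j(\tilde x)+(T\varepsilon)_j$, where
$$T=W'V,\qquad \Delta(\tilde x)=L'L^{-1}(b+W\tilde x)-b'-W'\tilde x .$$
Use the same $t_\tau$ in both models. Then $r$ has the same law under $Q_\tau$ and $Q'_\tau$.

**1. The matrix $T$ is orthogonal.** Apply part 1 of Lemma 2 to the primed model and part 2 to the unprimed model. This gives
$$1+o(1)\ge\mathbb E_{Q_\tau}r^2\ge(1-o(1))\Big[\operatorname{Var}_{g_\tau}(T\varepsilon)_j+\mathbb E_{\nu_\tau}\big(\Delta_j+\mathbb E_{g_\tau}(T\varepsilon)_j\big)^2\Big].\tag{1}$$
By dominated convergence, the mean of $(T\varepsilon)_j$ under $g_\tau$ tends to $0$, and its variance tends to $\sum_iT_{ji}^2$. So every row of $T$ has norm at most one.

This bound holds for every right inverse $V$, and arbitrary vectors of $\ker W$ can be added to the columns of $V$. Hence $W'$ vanishes on $\ker W$. It follows that $W'=TW$ and that $T$ is invertible.

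Exchanging the models shows that every row of $T^{-1}=WV'$ also has norm at most one. The singular values $s_i$ of $T$ therefore satisfy $\sum_i(s_i^2+s_i^{-2})\le2k$. This forces $s_i=1$ for all $i$.

**2. The vectors $T\varepsilon$ and $\varepsilon'$ have the same law.** The rows of $T$ have norm one, so (1) gives $\mathbb E_{\nu_\tau}\Delta_j^2\to0$. By part 2 of Lemma 2, $r$ converges in law to $(T\varepsilon)_j$. By part 1, it converges in law to $\varepsilon_j'$. Thus $(T\varepsilon)_j\overset d=\varepsilon'_j$ for every $j$. Symmetrically, $(T^\top\varepsilon')_j\overset d=\varepsilon_j$.

Let $\zeta\sim\mathcal N(0,I_k)$ be independent of both noise vectors, and let $\mathsf h$ denote differential entropy. The entropies below are finite, since the variables have bounded densities and finite variances. Subadditivity and orthogonality give
$$\sum_j\mathsf h(\varepsilon_j'+\zeta_j)=\sum_j\mathsf h\big((T(\varepsilon+\zeta))_j\big)\ge\mathsf h\big(T(\varepsilon+\zeta)\big)=\sum_j\mathsf h(\varepsilon_j+\zeta_j).$$
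Exchanging the models gives the reverse inequality. So equality holds, and $T(\varepsilon+\zeta)$ has independent coordinates. Dividing its characteristic function by the Gaussian factor shows that $T\varepsilon$ does too. Hence $T\varepsilon\overset d=\varepsilon'$.

**3. The discrepancy $\Delta$ vanishes.** The matrix $VT^\top$ is a right inverse of $W'$. Let $v$ be its $j$th column, and put $x^*=x+vr$. On $S$, this is a function of the record. Lemma 1 for the primed model, with $J=\{j\}$, gives
$$\int r^2e^{-|x^*|}\mathbf 1_S\,d\Lambda'=\int e^{-|x^*|}\mathbf 1_S\,d\Lambda'<\infty .$$
By proportionality, the same identity holds for $\Lambda$.

In the unprimed model, put $\eta=T\varepsilon$. Then
$$r=\Delta_j(\tilde x)+\eta_j,\qquad x^*=\tilde x+v\Delta_j(\tilde x)-VT^\top(\eta-e_j\eta_j).$$
Under $\Lambda$, the variables $\tilde x,\eta_1,\dots,\eta_k$ have a product law. Neither $x^*$ nor the probability of $S$ involves $\eta_j$. Integrating out $\eta_j$ therefore replaces $r^2$ by $\Delta_j^2+1$, and we obtain
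$$\int\Delta_j^2\,e^{-|x^*|}\mathbf 1_S\,d\Lambda=0 .$$
Since $\Lambda(S)>0$, the affine function $\Delta_j$ vanishes on a set of positive Lebesgue measure. It is therefore zero.

This holds for every $j$. So the unprimed model satisfies $L'y=b'+W'x+T\varepsilon$, where $T\varepsilon$ is independent of $x$ and has the law of $\varepsilon'$. ∎

### A.3 Proof of Theorem 2

Fix $j$. When $x\sim\mathcal N(t,I)$, let $p(t)$ be the probability of $S_j$, and let $C(t)$ and $M(t)$ be the covariances of $x$ and $z$ given $S_j$. Differentiation gives $\nabla^2\log p(t)=C(t)-I$.

The likelihood ratio of a shifted pair is $\omega_t^*=\exp(\sqrt2\,t^\top x^+-|t|^2)$. With this weight,
$$\mathbb E_j\omega_t^*=p(t)^2/p(0)^2,\qquad C_j=C(t),\qquad M_j=M(t).$$

**1. Simulating a shift.** Suppose $|t|^2=O(\gamma^{-2}\log B)$ and $p(t)\ge\alpha^2/e$. Put $s=\sqrt2|t|$ and $u=t^\top x^+/|t|$. Then $\omega_t^*=\sum_is^i\mathrm{He}_i(u)/i!$. Let $\omega^D$ be the sum up to degree $D$. Norms in this part refer to the law before selection.

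The conditional mean of $u$ given $(z,z')$ has the form $\rho_tX$, where $X$ is standard normal and $\rho_t^2\le\|I-N\|\le\rho^2$. Mehler's formula gives $\mathbb E[\mathrm{He}_i(u)\mid z,z']=\rho_t^i\mathrm{He}_i(X)$. Consequently,
$$\big\|\mathbb E[\omega_t^*-\omega^D\mid z,z']\big\|_2^2\le\sum_{i>D}\frac{(\rho s)^{2i}}{i!}\le2^{-D}e^{2\rho^2s^2}.$$
The effect of clipping is bounded by
$$\|\omega^D-\omega_t\|_{4/3}^{4/3}\le K^{-2/3}\|\omega^D\|_2^2=K^{-2/3}\sum_{i\le D}\frac{s^{2i}}{i!}\le K^{-2/3}\rho^{-2D}e^{\rho^2s^2}.$$

Selection multiplies the law by a function of $(z,z')$ bounded by $\alpha^{-2}$. Also, $\rho^2/\gamma^2\ge\frac12$. For any constant $c_0$, we can therefore choose $D=O(\rho^2\gamma^{-2}\log B)$ and $K=B^{O(\chi)}$ so that Hölder's inequality gives
$$\big|\mathbb E_j[(\omega_t-\omega_t^*)f(z^-)]\big|\le B^{-c_0}\|f\|_4\quad\text{for all } f.$$

Apply this to $f=1$ and to squares of unit linear forms. We have $\mathbb E_j\omega^*_t\ge\alpha^4/e^2$, $\|M(t)\|\le(1+\Gamma^2)/p(t)$ and $\|A\|\le\frac12$. So replacing $\omega_t^*$ by $\omega_t$ changes $\log\mathbb E_j\omega$, $M_j$ and $C_j$ by at most $B^{O(1)-c_0}$.

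The constant $c_0$ will not depend on $\delta$, because Lemma 3 holds exactly for $\omega_t$.

**2. Sampling error.** Given $S_j$, the vector $(x,z)$ is sub-Gaussian with norm $B^{O(1)}$, and $|\omega_t|\le K$. Apply Bernstein's inequality on a $\frac14$-net of the unit sphere. With probability $1-\xi'$, this estimates $\mathbb E_j\omega_t$, the weighted second moments and the unweighted means to error $\eta$ in norm from
$$B^{O(\chi)}\big(d+\log(1/\xi')\big)\eta^{-2}\tag{2}$$
records. We have used that each record lies in $S_j$ with probability at least $\alpha$.

The estimate $\hat\Sigma_j$ is unchanged by invertible linear maps of $y^-_{F_j}$. In analyzing it, we may therefore replace $y^-_{F_j}$ by orthonormal linear forms of $z^-$. Step 4 is equivariant under shifting and scaling $y_j$, so there we may take $\beta_{j0}=0$ and $\sigma_j=1$.

**3. Step 1 terminates at a good shift.** Let $\Phi(t)=\log p(t)-a|t|^2/2$. Choose $c_0$ large and a sampling error $B^{-O(1)}$ so that two conditions hold at all points covered by part 1:

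- $\hat C_j$ is within $a$ of both $C_j$ and $C(t)$.
- The score in Step 1 is within $ah^2/16$ of $\Phi(t)-\log p(0)$.

Suppose the current point has $\Phi(t)\ge\log\alpha$, as $t=0$ does. Then $p(t)\ge\alpha$ and $|t|^2\le2a^{-1}\log(1/\alpha)$. For $|t'-t|\le1$, Cauchy–Schwarz gives $p(t')\ge p(t)^2e^{-|t'-t|^2}\ge\alpha^2/e$. So part 1 covers all such $t'$.

At these points, the third derivative of $\Phi$ in a unit direction is a third central moment of a coordinate of $x$ given $S_j$. Its absolute value is at most $8\,\mathbb E|X|^3/p(t')\le35/\alpha^2$.

If the algorithm moves, the second derivative of $\Phi$ at $t$ in the chosen direction is at least $a$. The average of $\Phi$ at the two candidates then exceeds $\Phi(t)$ by at least
$$\frac{ah^2}2-\frac{35h^3}{6\alpha^2}\ge\frac{ah^2}4 .$$
The chosen candidate gains at least $ah^2/8$. Since $\Phi\le0$, the loop stops after $B^{O(1)}$ moves.

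At the final point, every unit linear form of $z$ has conditional density at most $1/(\alpha\sqrt{2\pi})$. A density bounded by $f_{\max}$ has variance at least $1/(12f_{\max}^2)$, so $M(t)\succeq\frac12\alpha^2I$. For $c_0$ large, the final weights therefore satisfy
$$M_j\succeq\tfrac14\alpha^2I,\qquad N\preceq\Sigma_j\preceq C_j\preceq(1+\tfrac14\gamma^2)I.\tag{3}$$

From now on, $\lesssim$ hides factors $(kB)^{O(1)}$. The sampling error $\eta$ of Step 2 is taken below a sufficiently small power of $1/(kB)$. By (3), $\|\hat\Sigma_j-\Sigma_j\|\lesssim\eta$.

**4. Step 2 finds the row space.** By Lemma 3, $I-\Sigma_j$ vanishes on $\ker W$ and maps $\theta_j$ to $w_j$. Hence $\sum_j(I-\Sigma_j)^2$ vanishes on $\ker W$, and
$$\sum_j(I-\Sigma_j)^2\succeq\sum_j\frac{w_jw_j^\top}{|\theta_j|^2}\succeq\frac{G}{(\Gamma+1/\gamma)^2}.$$
By the Davis–Kahan theorem, the computed basis is within $\lesssim\eta$ of an orthonormal basis of the row space of $W$. We may thus assume $d=k$, with all estimation errors still $\lesssim\eta$.

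**5. Step 3 recovers $N$.** Put $Z_j=(\Sigma_j^{-1}-(1-\lambda)I)^{-1}$ and $Z^*=(G+\lambda I)^{-1}$. By (3), $Z^*\preceq Z_j\preceq4\gamma^{-2}I$. The errors $E_j=\hat Z_j-Z_j$ satisfy $\|E_j\|\lesssim\eta$. The resolvent identity gives
$$Z_j-Z^*=Z_j\Sigma_j^{-1}A\,M_j^\circ\,A^\top N^{-1}Z^*.\tag{4}$$
Hence $Z_j-Z^*$ annihilates $p_j=(G+\lambda I)v_j$.

We have $\Psi(Z)=\operatorname{tr}f(Z)$ with $f(s)=\log(1-\lambda s)-\log s$. On the permitted spectral interval, $\lambda s\le\frac25$, so
$$f''(s)=s^{-2}\Big(1-\frac{\lambda^2s^2}{(1-\lambda s)^2}\Big)\ge\frac{\gamma^4}2 .$$
The trace of a convex function is convex, so $\Psi$ is $\gamma^4/2$-strongly convex in Frobenius norm. Its gradient $-Z^{-1}-\lambda(I-\lambda Z)^{-1}$ is $B^{O(1)}$-Lipschitz there. The spectrum of $Z^*$ lies inside the interval with margin $B^{-O(1)}$. Since $\sum_jv_jv_j^\top=G^{-1}$,
$$\nabla\Psi(Z^*)=-(G+\lambda I)G^{-1}(G+\lambda I)=-\sum_jp_jp_j^\top.\tag{5}$$

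Suppose $\tilde Z$ is feasible, $\|\tilde Z-Z^*\|\lesssim\eta$, and $p_j^\top(\hat Z_j-\tilde Z)p_j\lesssim s_0$ for all $j$. Let $\hat Z$ be feasible and optimal to within $\eta^2$, and put $u=\|\hat Z-\tilde Z\|_F$. Strong convexity, (5) and $\hat Z\preceq\hat Z_j$ give
$$\tfrac14\gamma^4u^2\le\eta^2+\sum_jp_j^\top(\hat Z_j-\tilde Z)p_j+\|\nabla\Psi(\tilde Z)-\nabla\Psi(Z^*)\|_F\,u\lesssim\eta^2+s_0+\eta u .$$
Thus $\|\hat Z-Z^*\|\lesssim\eta+\sqrt{s_0}$, and the same bound holds for $\|\hat N-N\|$. It remains to construct $\tilde Z$.

- **General $L$.** Take $\tilde Z=Z^*-\max_j\|E_j\|\,I$. This gives $s_0=\eta$.

- **Diagonal $L$.** Here $M_j^\circ\succeq\frac14\alpha^2(I-e_je_j^\top)$. The other factors in (4) have inverses of norm $B^{O(1)}$. So the eigenvalues of $Z_j-Z^*$ on $p_j^\perp$ are at least some $g_0=B^{-O(1)}$.

  Let $(q_j)$ be the basis dual to $(p_j)$, and put $Z_0=Z^*+\sum_j(p_j^\top E_jp_j)q_jq_j^\top$. Then $\hat Z_j-Z_0=Z_j-Z^*+E_j'$, where $p_j^\top E_j'p_j=0$ and $\|E_j'\|\le\eta'\lesssim\eta$.

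  Consider a unit vector whose component orthogonal to $p_j$ has length $l$. On it, the quadratic form of $\hat Z_j-Z_0$ is at least $(g_0-\eta')l^2-2\eta'l\ge-2\eta'^2/g_0$. So $\tilde Z=Z_0-(2\eta'^2/g_0)I$ is feasible, and it gives $s_0=\eta^2$.

The feasible set contains a ball of radius $B^{-O(1)}$ about $\frac3{4(1+\Gamma^2)}I$. The ellipsoid method therefore finds $\hat Z$ in polynomial time.

**6. Step 4 recovers the parameters.** By Lemma 3, the population value of $\hat\vartheta_j$ is
$$\vartheta_j=(AM_jA^\top)^{-1}AM_j\ell_j=(I+G)W^{-1}\ell_j .$$
Hence $(I-N)\vartheta_j=\beta_j$ and $\beta_i^\top N\vartheta_j=\Omega_{ij}$. Also, $y_j-\vartheta_j^\top x=\beta_{j0}-\vartheta_j^\top\zeta$ has mean $\beta_{j0}$ given $S_j$.

By (3), $\|(C_j-N)^{-1}\|\lesssim1$. So all output errors are $\lesssim\eta+\sqrt{s_0}$. Take $\eta=\delta^2/(kB)^{O(1)}$ in general, and $\eta=\delta/(kB)^{O(1)}$ for diagonal $L$. Substituting in (2) and taking a union bound over the $kB^{O(1)}$ rounds completes the proof. ∎

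### A.4 Proof of Theorem 3

**The two models.** Put $\bar x=2\gamma x$. For each sign, let $y=\mu+\varepsilon$ with
$$\mu_1=\frac{5\bar x_1\pm3\bar x_2}4,\qquad\mu_2=\frac{5\bar x_2\pm3\bar x_1}4,\qquad\mu_3=\bar x_3 .$$
The singular values of $W$ are $\gamma,2\gamma,4\gamma$, and the two values of $\beta_1$ are $3\gamma$ apart. Two quantities do not depend on the sign:
$$\mu_1^2-\mu_2^2=\bar x_1^2-\bar x_2^2,\qquad\mu_1\mp\tfrac35\mu_2=\tfrac45\bar x_1.\tag{6}$$

**The selection rules.** We use standard properties of the $m$-point Gauss–Hermite distribution for $\mathcal N(0,1)$. It is symmetric, is supported in $[-2\sqrt m,2\sqrt m]$, and matches the first $2m-1$ moments. By the quadrature error formula, its higher even moments are at most the Gaussian ones. Let $H$ be $\sqrt{3/2}$ times a variable with this distribution. Then
$$0\le e^{3u^2/4}-\mathbb E\,e^{uH}\le e^{3u^2/4}\,u^{2m}/m!\,.\tag{7}$$

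Let $\phi$ be the standard normal density, and let $\nu$ be the density of $H$ plus an independent $\mathcal N(0,\frac12)$ variable. With $a_0=e^{-12m-2}$, choose $R=\{1\}$ with probability
$$s_1(y)=a_0\,\mathbf 1\{|y_1|\le1\}\,\frac{\nu(y_2\pm\frac35y_1)}{\phi(y_2)} .$$
Define $s_2$ by exchanging indices 1 and 2, and choose $R=\{3\}$ otherwise.

The ratio of the $\mathcal N(u,\frac12)$ density to $\phi$ is at most $\sqrt2e^{u^2}$. Here $u^2\le(\frac35+\sqrt{6m})^2\le12m+0.72$. So $s_1,s_2\le\frac25$. The rule is therefore valid, and $P(S_3)\ge\frac15$.

**The records.** Given $x$, the density of a record of $y_1$ is
$$f_1^\pm(y_1\mid x)=a_0\,\mathbf 1\{|y_1|\le1\}\,\phi(y_1-\mu_1)\,e^{\mp3y_1\mu_2/5-\mu_2^2/4}\;\mathbb E\,e^{\mu_2H}.$$
Since $\mathbb E\,e^{\mu_2H}\ge1$, integrating over $|x|\le1$ gives $P(S_1)=P(S_2)\ge c_1e^{-12m}$ for an absolute constant $c_1>0$. Take the largest $m$ for which this bound is at least $\alpha$. For small $\alpha_0$, we have $m\ge1$ and $m=\Omega(\log(1/\alpha))$.

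Replace $\mathbb E\,e^{\mu_2H}$ by $e^{3\mu_2^2/4}$. By (6), both densities become the same function
$$a_0\,\mathbf 1\{|y_1|\le1\}\,\phi(y_1)\exp\big(\tfrac45y_1\bar x_1+\tfrac12(\bar x_2^2-\bar x_1^2)\big).$$
Now $\mu_2$ is centered Gaussian with variance $v\le16\gamma^2\le\frac14$, and $\frac35|\mu_2|\le\frac12\mu_2^2+0.18$. By (7), the $L^1$ cost of the replacement, averaged over $x$, is at most
$$a_0e^{0.18}\,\frac{\mathbb E[e^{\mu_2^2}\mu_2^{2m}]}{m!}\le a_0e^{0.18}\sqrt2\,(4v)^m\le(64\gamma^2)^m\le\gamma^m .$$

The same bound holds for records of $y_2$. Records of $y_3$ have density $\phi(y_3-\mu_3)(1-\int f_1^\pm-\int f_2^\pm)$. So the two laws of a record are within $4\gamma^m$ in total variation.

An estimator with error at most $\gamma$ distinguishes the two signs. Success with probability $2/3$ requires $4n\gamma^m\ge\frac13$. Therefore
$$n\ge\gamma^{-m}/12\ge\gamma^{-m/3}\ge\alpha^{-c\log(1/\gamma)}.\qquad∎$$

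## B Related work

**When the selection rule is known.** Heckman & Honoré (1990) study identification of the Roy model under the maximum rule. Cherapanamjeri et al. (2023) give a polynomial algorithm for known convex-inducing rules with an observed index. They also introduce a variant with the maximum rule and a hidden index. Gaitonde & Mossel (2024) and Kalavasis et al. (2026) improved the algorithms for that variant, and Zhou (2026) solved it in polynomial time. We observe the index and remove all knowledge of the rule.

**When the rule is unknown and complete cases exist.** The assumption that selection is independent of the covariates given the outcomes is used by Tang et al. (2003) and D'Haultfœuille (2010). For unknown truncation of one outcome, Lee et al. (2024) and Kouridakis et al. (2026) give algorithms that learn a survival set of bounded complexity. Graphical criteria for missing data (Nabi et al., 2020) need no linearity, but they require complete cases and exclude self-censoring.

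**Origins of the techniques.** The invariance and symmetry of post-treatment selection under interventions come from Luo et al. (2025), who use them to learn graphs from fully recorded variables with known intervention targets. Other ingredients are classical:

- Lemma 1 is a flat-prior argument for location families, in the style of Pitman (1939).
- Reversing a Gaussian regression to handle selection is related to Goldberger (1981) and Li (1991).
- The entropy step is standard in independent component analysis (Comon, 1994).
- The optimality certificate (5) follows the pattern of John (1948).
- Moment matching by Gauss quadrature is a standard tool for lower bounds (see Wu & Yang, 2020).
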